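\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\Lh{\mathcal{L}_h}
\def\Th{\mathcal{T}_h}
\def\M{\mathcal{M}}
\def\Forall{\quad\hbox{for all }}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Equal-Order Mixed Methods]{Equal-Order Mixed Methods of Higher Degree Without Pressure Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mixed methods in which the vector and the scalar unknown are both continuous piecewise polynomials of degree $k$ on one simplicial mesh. For $k\ge2$, this pair has a spurious mode on every mesh. For $k\ge3$ in two dimensions, $k\ge4$ in three dimensions, and $k\ge 2d$ in dimension $d$, we prove that the instability is confined to the elementwise orthogonal polynomials of degree $k$. The rest of the scalar satisfies a uniform $\inf-\sup$ condition on all shape regular meshes, against fields with zero normal trace. Consequently, the unstabilized Stokes method yields a velocity and an elementwise projected pressure of optimal order, provided that the tangential boundary condition is imposed weakly or the boundary cells are split. For the same degrees on quasi-uniform meshes, the saddle point least squares method for the Poisson problem with the projection type trial space has a stability constant of exact order $h$. It nevertheless converges with order $k$ for smooth solutions, and this order is sharp for even $k$.
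\end{abstract}
\maketitle

\section{Introduction}

We consider the primal mixed form of the Poisson problem on $\Omega\subset\R^d$: Given $f\in L^2(\Omega)$, find $\sigma=\nabla u$, with $u\in H^1_0(\Omega)$, such that
\begin{equation}\label{poisson}
(\sigma,\nabla w)=(f,w)\Forall w\in H^1_0(\Omega).
\end{equation}
In the saddle point least squares method of Bacuta, Qirko and Jacavage \cite{BQ15,BJ}, the trial space is built from the test space. Let $\Lh$ be the Lagrange space of degree $k$, let $V_h=\Lh\cap H_0^1(\Omega)$, and let $R_h$ be the $L^2$ projection onto $\Lh^d$. With the {\it projection type trial space} of \cite[Section 4.2]{BJ}, as specified in \cite[Section 3.1.2]{BJnc}, the discrete problem is: Find $\sigma_h\in\M_h:=R_h\nabla V_h$ such that
\begin{equation}\label{spls}
(\sigma_h,\nabla w)=(f,w)\Forall w\in V_h .
\end{equation}
The approximation and preconditioning theory for this choice assumes that
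\begin{equation}\label{ch}
\tilde c_h:=\inf_{w\in V_h}\frac{\|R_h\nabla w\|}{\|\nabla w\|}
=\inf_{w\in V_h}\ \sup_{\tau\in\Lh^d}\frac{(w,\dv\tau)}{\|\nabla w\|\,\|\tau\|}
\end{equation}
is bounded below independently of $h$.

This is an $\inf-\sup$ condition for the {\it equal-order pair} $(\Lh^d,\Lh)$. For the Stokes equations, that pair is a standard example of instability. Its spurious pressures have been studied since \cite{Sani}, and the usual remedy is to add a stabilizing term \cite{HFB,DB}. To our knowledge, there is no convergence theory for the unmodified pair on general meshes.

Let $\Pi$ be the elementwise $L^2$ projection onto polynomials of degree $k-1$. Since $(w,\dv\tau)=(\Pi w,\dv\tau)$, the most that the fields $\tau$ can control is $\Pi w$. Our main result is that they do control it whenever
\begin{equation}\label{degree}
d\in\{2,3\}\ \hbox{ and }\ k\ge d+1,\qquad\hbox{or}\qquad d\geq 4\ \hbox{ and }\ k\ge 2d .
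\end{equation}
More precisely, for all $w\in\Lh$ of mean zero,
\begin{equation}\label{intro-main}
\sup_{\tau\in\Lh^d,\ \tau\cdot n|_{\partial\Omega}=0}\frac{(w,\dv\tau)}{\|\nabla\tau\|}\ \ge\ c\,\|\Pi w\|,
\end{equation}
where $c>0$ depends only on $\Omega$, $k$ and the shape regularity of the mesh. Singular and nearly singular vertices and edges are allowed. Fields that vanish on $\partial\Omega$ suffice if the cells along the boundary are split at their barycenters. The estimate is false for $k=1$. We do not settle the degrees $k\ge2$ outside \eqref{degree}.

Besides proving \eqref{intro-main}, we have three aims for the degrees \eqref{degree}: to determine all spurious modes, to prove optimal convergence of the unstabilized Stokes method, and to give a theory for \eqref{spls} on quasi-uniform meshes that does not need a uniform bound for $\tilde c_h$. We will see that no such bound holds on these meshes when $k\ge2$.

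Section 2 contains the notation and constructs the spurious modes. The stability theorem is proved in Section 3. In Section 4, we apply it to the Stokes equations and to \eqref{spls}, and we discuss linear elements.

\section{Equal-Order Spaces and Their Spurious Modes}

\subsection{Notation}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded, connected Lipschitz polytope with a conforming simplicial mesh $\Th$. We write $T$ for cells, $F$ for facets, and $s$ for simplices of the mesh of any dimension. A simplex is identified with its set of vertices, and $\#s$ is their number. The {\it patch} of $s$ consists of the cells containing $s$. It is connected through the facets containing $s$, and its diameter is $h_s$. We set $h=\max_T h_T$ and let $h_{\mathcal T}$ be the function equal to $h_T$ on $T$. The constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega$, $k$ and shape regularity, and also on quasi-uniformity where that is assumed.

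The $L^2$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. The jump across an interior facet is $[\,\cdot\,]$, and on a boundary facet this symbol denotes the trace. For a piecewise polynomial $q$ and a field $\tau$, define
\begin{align*}
N(q)^2&=\sum_T h_T^2\|\nabla q\|_T^2+\sum_{F\not\subset\partial\Omega}h_F\|[q]\|_F^2,\\
\|\tau\|_{1,h}^2&=\|\nabla\tau\|^2+\|h_{\mathcal T}^{-1/2}\tau\|_{\partial\Omega}^2 .
\end{align*}

Let $\lambda_a$ be the hat function of the vertex $a$. We use multi-indices $\alpha=(\alpha_a)$, indexed by the vertices, whose support $s(\alpha)$ is a simplex of the mesh. The unit multi-indices are $e_a$. The functions
\[
B^\alpha=\lambda^\alpha/\alpha!=\prod_a\lambda_a^{\alpha_a}/\alpha_a!,\qquad|\alpha|=k,
\]
form a basis of $\Lh$. For any multi-index $\alpha$ supported in $T$,
\begin{equation}\label{dirichlet}
\int_TB^\alpha=\frac{d!\,|T|}{(|\alpha|+d)!}.
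\end{equation}

\subsection{Orthogonal polynomials}
Let $H_n(T)$ be the orthogonal complement of $P_{n-1}(T)$ in $P_n(T)$. We need two facts. The second restates the classical differential equation for these polynomials, see \cite{DX}.

\begin{lemma}\label{lem:orth}
{\rm(i)} If $z\in H_k(T)$ and $F$ is a facet of $T$, then
\begin{equation}\label{trace}
|F|^{-1}\|z\|_F^2=\frac{2k+d}{d}\,|T|^{-1}\|z\|_T^2 .
\end{equation}
{\rm(ii)} Define $\Lambda:P_k(T)\to P_{k-1}(T)$ by $\Lambda B^\alpha=\sum_a\alpha_aB^{\alpha-e_a}$ for $|\alpha|=k$. Then $\Lambda=\Lambda\Pi$, and $\|q\|_T^2\simeq(q,\Lambda q)_T\simeq\|\Lambda q\|_T^2$ for $q\in P_{k-1}(T)$.
\end{lemma}
\begin{proof}
(i) Let $a$ be the vertex opposite $F$. Apply the divergence theorem to $z^2(x-a)$, and note that $(x-a)\cdot\nabla z-kz\in P_{k-1}(T)$ is orthogonal to $z$.

(ii) Put $\partial_{ab}=(a-b)\cdot\nabla$ and $L=-\sum\partial_{ab}\lambda_a\lambda_b\partial_{ab}$, with the sum over the edges of $T$. The field $\lambda_a\lambda_b(a-b)$ has zero normal trace, so $L$ is symmetric in $L^2(T)$. Differentiating and using $\sum_a\lambda_a=1$ gives
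\[
LB^\alpha=n(n+d)B^\alpha-\sum_a\alpha_aB^{\alpha-e_a},\qquad|\alpha|=n .
\]
Thus $L=n(n+d)$ on $H_n(T)$, and $\Lambda=k(k+d)-L$. This operator is zero on $H_k(T)$ and a positive constant on each $H_n(T)$ with $n<k$.
\end{proof}

\subsection{The spurious modes}
Every function in
\[
Z_h:=\{z\in\Lh\,|\,\Pi z=0\}
\]
has mean zero and is orthogonal to $\dv\Lh^d$. For two cells with a common facet, call the affine map of one onto the other that fixes this facet pointwise a {\it folding}. Composing foldings along closed chains of cells based at a cell $T_0$ gives a group $G$ of permutations of the vertices of $T_0$. This is the group of projectivities of Joswig \cite{Joswig}.

\begin{prop}\label{prop:Z}
Restriction to $T_0$ is an isomorphism of $Z_h$ onto the space of $G$-invariant elements of $H_k(T_0)$. If $k\ge2$, then on every mesh
\[
1\le\dim Z_h\le\binom{k+d-1}{d-1}.
\]
\end{prop}
\begin{proof}
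By \eqref{trace}, an element of $H_k(T)$ is determined by its trace on one facet. Hence a piecewise orthogonal polynomial is continuous exactly when its pieces correspond under all foldings. This proves the first assertion and the upper bound.

Let $x_T$ be the barycenter of $T$, and define $z_*|_T\in P_k(T)$ by
\begin{equation}\label{zstar}
(z_*,g)_T=|T|\sum_{a\in T}\big((a-x_T)\cdot\nabla\big)^kg\Forall g\in P_k(T).
\end{equation}
Then $z_*|_T\in H_k(T)$. On every cell, $z_*$ is the same symmetric polynomial of the barycentric coordinates, so $z_*\in Z_h$. For $g=\lambda_b^k$, the right side of \eqref{zstar} is a positive multiple of $d^k+(-1)^kd$, which is nonzero for $k\ge2$.
\end{proof}

Orthogonal polynomials with such symmetries were used in \cite{CDS} to construct Crouzeix--Raviart elements.

\section{Stability Modulo Orthogonal Polynomials}

We treat two choices of the space of vector fields.
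\begin{itemize}
\item[(A)] The mesh is arbitrary, and $X_h=\{\tau\in\Lh^d\,|\,\tau\cdot n=0\hbox{ on }\partial\Omega\}$.
\item[(B)] The mesh is obtained from a conforming mesh by splitting each cell with an edge in $\partial\Omega$ into $d+1$ cells at its barycenter, and $X_h=V_h^d$.
\end{itemize}

\begin{theorem}\label{th:main}
Assume \eqref{degree} and either {\rm(A)} or {\rm(B)}. Then
\begin{equation}\label{weak}
N(\Pi w)\lesssim\sup_{\tau\in X_h}\frac{(w,\dv\tau)}{\|h_{\mathcal T}^{-1}\tau\|}\Forall w\in\Lh .
\end{equation}
If, in addition, $w$ has mean zero, then
\begin{equation}\label{strong}
\|\Pi w\|\simeq\sup_{\tau\in X_h}\frac{(w,\dv\tau)}{\|\tau\|_{1,h}} .
\end{equation}
In particular, the functions in $\Lh$ orthogonal to $\dv X_h$ are exactly those in $\R\oplus Z_h$.
\end{theorem}

The proof takes up this section. We split $\Pi w$ into a piecewise constant $\gamma$ and a remainder $r$. A global energy estimate, which uses the continuity of $w$, bounds $r$ in terms of the jumps of $\gamma$. A local argument then controls these jumps.

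\subsection{Moments and residuals}
Fix $w\in\Lh$ and set $q=\Pi w$. From now on, $|\alpha|=k$ and $|\beta|=k-1$. For $s(\beta)\subset T$, define
\[
m_T(\beta)=(w,B^\beta)_T/(1,B^\beta)_T .
\]
These moments are coordinates for $q|_T$. Call $\beta$ {\it thick} if $\#s(\beta)\ge d$. Thick indices exist because $k\ge d+1$. Let $\gamma_T$ be the arithmetic mean of $m_T(\beta)$ over the thick $\beta$ supported in $T$, and put
\[
\mu_T(\beta)=m_T(\beta)-\gamma_T,\qquad r=q-\gamma,\qquad J^2=\sum_{F\not\subset\partial\Omega}h_F^d\,[\gamma]_F^2 .
\]
By scaling,
\begin{equation}\label{scaling}
\|r\|_T^2\simeq|T|\sum_\beta\mu_T(\beta)^2,\qquad N(q)\lesssim\|r\|+J .
\end{equation}
By \eqref{dirichlet}, the vector $\int_\Omega w\nabla B^\alpha$ is a fixed positive multiple of
\begin{equation}\label{E}
E_\alpha=\sum_{T\supset s(\alpha)}|T|\sum_{a\in s(\alpha)}m_T(\alpha-e_a)\,\nabla\lambda_a|_T .
\end{equation}
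If $s(\alpha)\not\subset\partial\Omega$, let $E'_\alpha=E_\alpha$. Otherwise, let $E'_\alpha$ be the component of $E_\alpha$ tangent to $s(\alpha)$, which is zero when $s(\alpha)$ is a vertex. With $h_\alpha=h_{s(\alpha)}$, the residuals are
\[
\varepsilon_\alpha=h_\alpha^{1-d}|E'_\alpha|,\qquad\rho^2=\sum_\alpha h_\alpha^d\varepsilon_\alpha^2 .
\]
They do not change when a constant is added to $w$.

\begin{lemma}\label{lem:rho}
Under {\rm(A)} or {\rm(B)}, $\rho$ is bounded by a constant times the supremum in \eqref{weak}.
\end{lemma}
\begin{proof}
Under (A), the field $\tau=\sum_\alpha h_\alpha^{2-d}E'_\alpha B^\alpha$ lies in $X_h$. It satisfies $(w,\dv\tau)\simeq\rho^2$ and $\|h_{\mathcal T}^{-1}\tau\|\lesssim\rho$.

Under (B), the same argument handles the terms with $s(\alpha)\not\subset\partial\Omega$. Let $K$ be a cell that has been split, and let $q_K$ be the mean of $q$ on $K$. By \cite{GN}, every piecewise $P_{k-1}$ function of mean zero on the split of $K$ is the divergence of a continuous piecewise $P_k$ field in $H_0^1(K)^d$, with a uniform bound from $L^2$ to $H^1$. Applying this to $q-q_K$ shows that $(\sum_K\|q-q_K\|_K^2)^{1/2}$ is bounded by a constant times the supremum. For $a,b\in s(\alpha)\subset T$, the function
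\[
\dv\big(B^\alpha(a-b)\big)=B^{\alpha-e_a}-B^{\alpha-e_b}
\]
has mean zero on $T$. If $s(\alpha)\subset\partial\Omega$ is not a vertex, all such $T$ lie in split cells. Hence $h_\alpha^d\varepsilon_\alpha^2\lesssim\sum_{K\supset s(\alpha)}\|q-q_K\|_K^2$, and we sum over $\alpha$.
\end{proof}

Let $I(s)$ be the set of $\beta$ whose support is $s$, or $s$ without one vertex. For $\beta\in I(s)$, define $M(s,\beta)=\sum_{T\supset s}|T|\,\mu_T(\beta)$.

\begin{lemma}\label{lem:M}
For every simplex $s$ and every $\beta\in I(s)$,
\[
|M(s,\beta)|\lesssim h_s^d\sum_{s(\alpha)\supset s}\varepsilon_\alpha .
\]
\end{lemma}
\begin{proof}
If $s(\alpha)=s$ and $a,b\in s$, then \eqref{E} gives
\[
E'_\alpha\cdot(a-b)=M(s,\alpha-e_a)-M(s,\alpha-e_b).
\]
Every $\beta\in I(s)$ has the form $\alpha-e_a$ with $s(\alpha)=s$. Any two such $\alpha$ are joined by steps $\alpha\mapsto\alpha'=\alpha-e_a+e_b$ that preserve the support, and $\alpha-e_a=\alpha'-e_b$. Thus it suffices to prove the bound for one $\beta\in I(s)$, or for an average over $I(s)$.

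We use downward induction on $\#s$. If $s$ is a cell, $I(s)$ consists of its thick indices, and the average is zero. If $\#s\le d\le k-1$, choose $\beta$ with support $s$. Then
\[
(d+1-\#s)\,M(s,\beta)=\sum_{b}M(s\cup\{b\},\beta),
\]
where the sum is over the vertices $b\notin s$ of the patch. The induction hypothesis applies to each term.
\end{proof}

\subsection{Two energy estimates}
Call a family of numbers $\theta_T(\beta)$ {\it additive} if, for each $\beta$, there are numbers $\ell_{\beta,b}$ such that
\[
\theta_T(\beta)=\sum_{b\in T}\ell_{\beta,b}\Forall T\supset s(\beta).
\]

\begin{lemma}\label{lem:add}
Every additive family satisfies
\[
\Big|\sum_{T,\beta}|T|\,\mu_T(\beta)\,\theta_T(\beta)\Big|\lesssim\rho\,\Big(\sum_{T,\beta}|T|\,\theta_T(\beta)^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Fix $\beta$. The map from $\ell$ to $\theta$ is given by a matrix of zeros and ones of bounded size. There are finitely many such matrices, so we may choose $\ell$ with $\max_b|\ell_{\beta,b}|\lesssim\max_T|\theta_T(\beta)|$. Now
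\[
\sum_{T\supset s(\beta)}|T|\,\mu_T(\beta)\,\theta_T(\beta)=\sum_b\ell_{\beta,b}\,M(s(\beta)\cup\{b\},\beta).
\]
Apply Lemma \ref{lem:M}, sum over $\beta$, and use the Cauchy--Schwarz inequality.
\end{proof}

The main observation is that $\Lambda$ turns continuous functions into additive families, while it annihilates the part of $w$ that we cannot control.

\begin{lemma}\label{lem:r}
We have $\|r\|\lesssim\rho+J$.
\end{lemma}
\begin{proof}
Let $\bar\gamma$ be continuous and piecewise linear, with $\bar\gamma(a)=\gamma_T$ for some $T\ni a$. Then $\|\gamma-\bar\gamma\|\lesssim J$. Write $v=w-\bar\gamma=\sum_\alpha v_\alpha B^\alpha$. On each cell,
\[
\Lambda v=\sum_\beta\theta_T(\beta)B^\beta,\qquad\theta_T(\beta)=\sum_{b\in T}(\beta_b+1)\,v_{\beta+e_b}.
\]
This family is additive, so $|(r,\Lambda v)|\lesssim\rho\|\Lambda v\|$ by Lemma \ref{lem:add}. By Lemma \ref{lem:orth}, $\Lambda v=\Lambda r+\Lambda(\gamma-\bar\gamma)$ and
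\[
\|r\|^2\lesssim(r,\Lambda r)\lesssim\rho\,(\|r\|+J)+\|r\|\,J .
\]
The claim follows from Young's inequality.
\end{proof}

The three cases of \eqref{degree} with $k<2d$ need a second estimate. For distinct vertices $a,b$ of $T$, define
\[
\omega_T^{ab}=\begin{cases}
\mu_T(2e_a)-\mu_T(2e_b),&d=2,\ k=3,\\
\mu_T((k-2)e_a+e_b)-\mu_T((k-3)e_a+2e_b),&d=3,\ k=4,5,\\
0,&k\ge2d,
\end{cases}
\]
and let $\|\omega\|^2=\sum_T|T|\sum_{a,b}(\omega_T^{ab})^2$.

\begin{lemma}\label{lem:omega}
We have $\|\omega\|^2\lesssim\rho\,\|r\|$.
\end{lemma}
\begin{proof}
We first construct more additive families. Fix $s$ with $\#s=d-1$, and write the cells of its patch as $T=s\cup\{c,c'\}$. Let $D=\sum_\beta D_\beta y^\beta$ be a homogeneous polynomial of degree $k-1$ in the differences of the variables $(y_a)_{a\in s}$, $y_c$, $y_{c'}$. Assume that $D$ is symmetric in $y_c,y_{c'}$. We claim that
\begin{equation}\label{Theta}
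\Theta_T(D):=\sum_\beta\frac{D_\beta\,m_T(\beta)}{(\beta_c+1)(\beta_{c'}+1)}=\ell_c+\ell_{c'},
\end{equation}
with numbers $\ell_c$ that do not depend on $T\supset s$.

By \eqref{dirichlet}, the moments of $\lambda^\alpha$ are a fixed multiple of $\prod_b(\beta_b+1)\cdots(\beta_b+\alpha_b)$. If $\alpha_c,\alpha_{c'}\ge1$, dividing by $(\beta_c+1)(\beta_{c'}+1)$ leaves a polynomial $g(\beta)$ of degree $k-2$. Then $\sum_\beta D_\beta g(\beta)=0$, because all derivatives of $D$ of order at most $k-2$ vanish at $(1,\dots,1)$. Hence $\Theta_T(D)$ involves only the coefficients of $w$ supported in $s\cup\{c\}$ or in $s\cup\{c'\}$. The symmetry of $D$ now gives \eqref{Theta}.

If we substitute $m_T=\mu_T+\gamma_T$ in \eqref{Theta}, the coefficient of $\gamma_T$ is
\begin{equation}\label{gammacoef}
\int_0^1\!\!\int_0^1D(1,\dots,1,y_c,y_{c'})\,dy_c\,dy_{c'} .
\end{equation}
Below we drop the index $T$, and $\equiv$ means equality up to a fixed linear combination of the $\mu(\beta)$ with $\beta$ thick.

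{\it The case $d=2$, $k=3$.} For $s=\{a\}$, take $D_1=(y_a-y_c)(y_a-y_{c'})$ and $D_2=(y_c-y_{c'})^2$. Then
\begin{equation}\label{D1}
\Theta(D_1)\equiv\mu(2e_a)+\tfrac14\gamma,\qquad
\Theta(D_2)\equiv\tfrac13\big(\mu(2e_c)+\mu(2e_{c'})\big)+\tfrac16\gamma .
\end{equation}
Thus $\theta^a:=\Theta(2D_1-3D_2)\equiv\omega^{ac}+\omega^{ac'}$. Put $A_T=\sum_a\mu(2e_a)\theta^a$. Up to terms with a thick factor, $A_T$ equals $Q=\frac12\sum_{a,b}(\omega^{ab})^2$.

{\it The case $d=3$, $k=4$.} For an ordered edge $s=(a,b)$, let
\begin{align*}
P&=(y_a-y_c)(y_b-y_{c'})+(y_a-y_{c'})(y_b-y_c),\\
D&=(y_a-y_b)\big(P+\tfrac32(y_c-y_{c'})^2\big).
\end{align*}
The factor $y_a-y_b$ makes \eqref{gammacoef} vanish. With sums over both vertices outside $s$, the monomials of $D$ that are not thick are
\[
2y_a^2y_b-2y_ay_b^2+\sum_c\big(-y_a^2y_c+\tfrac32y_ay_c^2+y_b^2y_c-\tfrac32y_by_c^2\big).
\]
Since $\omega^{bc}=-\omega^{cb}$ for this degree,
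\[
\theta^{ab}:=\Theta(D)\equiv2\omega^{ab}-\tfrac12\sum_c(\omega^{ac}+\omega^{cb}).
\]
Put $A_T=\sum_{a,b}\omega^{ab}\theta^{ab}$. Up to terms with a thick factor, $A_T$ equals
\[
Q=\tfrac14\sum_{a,b,c}\big((\omega^{ab}-\omega^{ac})^2+(\omega^{ab}-\omega^{cb})^2\big),
\]
where the sum is over ordered triples of distinct vertices. If $Q=0$, all $\omega^{ab}$ are equal, and so they vanish by antisymmetry.

{\it The case $d=3$, $k=5$.} With the same $P$, take
\[
D=(y_a-y_b)\Big(P\,\big(y_a-\tfrac{y_c+y_{c'}}2\big)+(y_c-y_{c'})^2\big(\tfrac{7y_a+y_b}4-y_c-y_{c'}\big)\Big).
\]
Again \eqref{gammacoef} vanishes. The monomials that are not thick are
\[
2y_a^3y_b-2y_a^2y_b^2+\sum_c\big(-y_a^3y_c+\tfrac94y_a^2y_c^2-y_ay_c^3-\tfrac34y_b^2y_c^2+y_by_c^3\big),
\]
so that
\[
\theta^{ab}:=\Theta(D)\equiv2\omega^{ab}-\sum_c\big(\tfrac12\omega^{ac}+\tfrac14\omega^{ca}-\tfrac14\omega^{cb}\big).
\]
Up to terms with a thick factor, $A_T=\sum_{a,b}\omega^{ab}\theta^{ab}$ now equals
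\[
Q=\tfrac18\sum_{a,b,c}\big(2(\omega^{ab}-\omega^{ac})^2+(\omega^{ab}-\omega^{ca})^2+(\omega^{ab}+\omega^{cb})^2\big).
\]
If $Q=0$, then $\omega^{ab}=\omega^{ca}=\omega^{cb}=-\omega^{ab}$, and so $\omega=0$.

In each case, $Q$ is a fixed positive definite form in $\omega_T$. Moreover, $A_T=\sum_\beta\mu_T(\beta)\theta_T(\beta)$, where $\theta_T(\beta)$ is zero or has the form \eqref{Theta} with $s=s(\beta)$. This family is additive and does not involve $\gamma$. Lemma \ref{lem:add} therefore gives $\sum_T|T|A_T\lesssim\rho\|r\|$. The terms with a thick factor obey the same bound, by Lemma \ref{lem:M} with $s=T$.
\end{proof}

\subsection{Rigidity of a vertex patch}

\begin{lemma}\label{lem:rigid}
Let $a$ be a vertex. Assume that $\varepsilon_\alpha=0$ whenever $a\in s(\alpha)$, and that $\omega_T=0$ whenever $a\in T$. Then $\gamma$ is constant on the patch of $a$.
\end{lemma}
\begin{proof}
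By Lemma \ref{lem:M}, the thick $\mu_T(\beta)$ vanish on the patch, and $M(F,\beta)=0$ for all facets $F\ni a$ and $\beta\in I(F)$. Suppose that $s=s(\beta)$ contains $a$ and has $d-1$ vertices. Then $|T|\mu_T(\beta)$ changes sign across each interior facet containing $s$, and it vanishes next to a boundary facet containing $s$. Hence, unless these numbers are all zero, $s$ is interior, it is surrounded by an even number of cells $T_1,\dots,T_n$, and
\begin{equation}\label{alt}
\mu_{T_i}(\beta)=(-1)^i\nu/|T_i|,\qquad\nu\ne0 .
\end{equation}

Next, let $F=T\cap T'$ be an interior facet containing $a$, with opposite vertices $o\in T$ and $o'\in T'$. The segment $oo'$ meets the hyperplane of $F$ at the point
\begin{equation}\label{kappa}
\frac{|T'|\,o+|T|\,o'}{|T|+|T'|}=\sum_{b\in F}\kappa_b\,b,\qquad\sum_{b\in F}\kappa_b=1 .
\end{equation}
For $b\in F$, we have
\[
|T|\,(o-o')\cdot\nabla\lambda_b|_T=-(|T|+|T'|)\kappa_b=-|T'|\,(o-o')\cdot\nabla\lambda_b|_{T'} .
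\]
Thus $E_\alpha\cdot(o-o')=0$ reads
\begin{equation}\label{facet}
[\gamma]=-\sum_{b\in F,\ \alpha_b=1}\kappa_b\,[\mu(\alpha-e_b)]\Forall\alpha\hbox{ with }s(\alpha)=F .
\end{equation}

{\it The case $k\ge2d$.} Choose $\alpha_b\ge2$ for all $b\in F$. Then $[\gamma]=0$.

{\it The case $d=2$, $k=3$.} Here $\mu_T(2e_b)=:\mu_T$ does not depend on $b\in T$. Adding the two equations \eqref{facet} gives $2[\gamma]=-[\mu]$, so $\gamma+\mu/2$ is constant on the patch. Suppose that \eqref{alt} holds for $s=\{a\}$. By \eqref{Theta}, the alternating sum of the numbers $\Theta_{T_i}(D_1)$ is zero. By \eqref{D1}, it equals $\frac78\nu\sum_i|T_i|^{-1}\ne0$. This contradiction shows that $\mu=0$, so $\gamma$ is constant.

{\it The case $d=3$, $k=5$.} Since $\omega_T=0$, the number $\mu_T(\beta)$ has one value $\mu_T^{bc}$ for all $\beta$ with support $\{b,c\}$. For $F=\{a,b,c\}$, put
\[
t_a=\kappa_a[\mu^{bc}],\qquad t_b=\kappa_b[\mu^{ac}],\qquad t_c=\kappa_c[\mu^{ab}].
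\]
The permutations of $\alpha=(2,2,1)$ in \eqref{facet} give $t_a=t_b=t_c=-[\gamma]$. Then $\alpha=(3,1,1)$ gives $[\gamma]=2[\gamma]$.

{\it The case $d=3$, $k=4$.} With the same notation, the permutations of $\alpha=(2,1,1)$ give only
\begin{equation}\label{half}
t_a=t_b=t_c=-\tfrac12[\gamma].
\end{equation}
Call an edge $ab$ {\it active} if it lies in an interior facet with $[\gamma]\ne0$. Suppose that there is an active edge $ab$. By \eqref{half}, the numbers $\mu_i=\mu_{T_i}^{ab}$ satisfy \eqref{alt}. Write $T_i=\{a,b,c_i,c_{i+1}\}$, with indices modulo $n$. Let $\xi_i$ be the projection of $c_i-a$ onto the plane orthogonal to the edge, and let $j_i=\gamma_{T_i}-\gamma_{T_{i-1}}$. Projecting \eqref{kappa} onto this plane, and using \eqref{alt} and \eqref{half}, we obtain
\begin{equation}\label{ji}
j_i\,\xi_i=-2(\mu_i\xi_{i+1}-\mu_{i-1}\xi_{i-1}).
\end{equation}
We claim that
\begin{equation}\label{quadr}
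\sum_ij_i\,g(\xi_i)=0\Forall g\in P_2(\R^2).
\end{equation}
Clearly $\sum_ij_i=0$. By \eqref{ji},
\[
\sum_ij_i\,\xi_i\otimes\xi_i=-2\sum_i\mu_i(\xi_{i+1}\otimes\xi_i-\xi_i\otimes\xi_{i+1}).
\]
This matrix is both symmetric and antisymmetric, so it is zero. Also by \eqref{ji}, $\sum_ij_i\xi_i=-2Y$, where $Y=\sum_i\mu_i(\xi_{i+1}-\xi_i)$. On $T_i$, the vector $|T_i|\nabla(\lambda_a+\lambda_b)$ is a multiple, independent of $i$, of $\xi_{i+1}-\xi_i$ rotated by a right angle. Hence $E_{2e_a+2e_b}=0$ gives $\sum_i(\gamma_{T_i}+\mu_i)(\xi_{i+1}-\xi_i)=0$, that is, $\sum_ij_i\xi_i=Y$. Therefore $Y=0$, and \eqref{quadr} follows.

Quadratics interpolate arbitrary data at three distinct points, and at four distinct points that are not all on a line. By \eqref{quadr}, at least four $j_i$ are nonzero. Also $n\ne4$, because the points $\xi_i$ surround the origin. Since $n$ is even, $n\ge6$. Finally, if $j_i=0$, then \eqref{ji} and \eqref{alt} show that $\xi_{i-1}$ and $\xi_{i+1}$ have opposite directions.

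Let $\mathcal K$ be the set of cells containing $a$ whose three edges at $a$ are all active. We show that $ab$ lies in some cell of $\mathcal K$, and that the dihedral angles at $ab$ of these cells have mean at most $\pi/3$. If all edges $ac_i$ are active, this follows from $n\ge6$. Otherwise, the rays $\xi_i$ with $ac_i$ active cut the plane into at least four sectors. A sector that is not a single cell contains a ray with $j_i=0$ in its interior, so its angle is at least $\pi$. There is then exactly one such sector. The other sectors are the cells of $\mathcal K$ at $ab$. There are at least three of them, and their angles add up to at most $\pi$.

This holds for every active edge at $a$. Hence $\mathcal K\ne\emptyset$, and the dihedral angles of its cells at edges through $a$ have mean at most $\pi/3$. But the three such angles of one cell are the angles of a spherical triangle, and their sum exceeds $\pi$. This contradiction shows that no edge at $a$ is active.
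\end{proof}

The solution space of the local equations can change with the geometry, so compactness does not directly give a bound for $J$ by the residuals. The following weaker statement is enough.

\begin{lemma}\label{lem:J}
For every $\delta>0$, there is a constant $C_\delta$, depending only on $\delta$, $d$, $k$ and shape regularity, such that $J\le\delta\|r\|+C_\delta(\rho+\|\omega\|)$.
\end{lemma}
\begin{proof}
Consider the patch of a vertex $a$, translated to the origin and scaled to unit diameter. Let $j$, $\mu$, $\omega$, $\varepsilon$ be the vectors of the numbers $[\gamma]_F$, $\mu_T(\beta)$, $\omega_T^{bc}$, $\varepsilon_\alpha$, where $F$ is interior and $F$, $T$, $s(\alpha)$ contain $a$. By scaling and summation, it suffices to prove
\[
|j|\le\delta|\mu|+C_\delta(|\varepsilon|+|\omega|).
\]
If this fails, there is a sequence of patches and functions with
\[
|j|+|\mu|=1,\qquad|j|\ge\delta|\mu|,\qquad|\varepsilon|+|\omega|\to0 .
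\]
After subtracting constants, the moments $m_T(\beta)$ are bounded. Pass to a subsequence along which the combinatorial type is fixed and the vertices and moments converge. The moment vectors of continuous piecewise polynomials form a linear space that depends only on the combinatorial type, so the limit belongs to this space.

The proof of Lemma \ref{lem:rigid} uses only three geometric facts: the cells are nondegenerate, adjacent cells lie on opposite sides of their common facet, and for $d=3$ the dihedral angles around an interior edge add up to $2\pi$. By shape regularity, all three hold in the limit. The lemma gives $j=0$ there, which contradicts $|j|+|\mu|=1$ and $|j|\ge\delta|\mu|$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
Let $U=\|r\|+J$. By Lemmas \ref{lem:r}, \ref{lem:J} and \ref{lem:omega},
\[
U\lesssim\rho+J\lesssim\delta U+(1+C_\delta)\big(\rho+\sqrt{\rho\,U}\big).
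\]
For small $\delta$, this gives $U\lesssim\rho$. Now \eqref{weak} follows from \eqref{scaling} and Lemma \ref{lem:rho}.

For \eqref{strong}, we use the argument of Verf\"urth \cite{Verfurth}. If $w$ has mean zero, so does $q$. There is then a field $v\in H_0^1(\Omega)^d$ with $\dv v=q$ and $\|\nabla v\|\lesssim\|q\|$, see \cite{BBF}. Let $v_I\in V_h^d\subset X_h$ be its Scott--Zhang interpolant \cite{SZ}. We have
\[
\|q\|^2=(q,\dv(v-v_I))+(w,\dv v_I).
\]
Elementwise integration by parts bounds the first term by a constant times $N(q)\|q\|$. Moreover, $\|v_I\|_{1,h}\lesssim\|q\|$, and $\|\tau\|_{1,h}\lesssim\|h_{\mathcal T}^{-1}\tau\|$ on $X_h$. Hence \eqref{weak} shows that $\|q\|$ is bounded by a constant times the supremum in \eqref{strong}. The reverse bound follows from $(w,\dv\tau)=(q,\dv\tau)$.\qed

\begin{remark}
The space $\Pi\Lh$ lies between two well studied pressure spaces. It contains the continuous piecewise $P_{k-1}$ functions of the Taylor--Hood pair. The use of test fields tangent to edges, as in Lemma \ref{lem:M}, comes from the analysis of that pair \cite{Boffi,DST}. It is contained in the discontinuous piecewise $P_{k-1}$ functions underlying the Scott--Vogelius pair \cite{SV}, whose stability depends on the mesh geometry. In two dimensions, the constant for that pair degenerates at nearly singular vertices. The cubic case is treated in \cite{GS} under further mesh conditions, and the alternation \eqref{alt} and the facet and edge tests in Lemma \ref{lem:rigid} have planar counterparts there. In three dimensions, stability for $k\ge4$ was recently proved on Freudenthal meshes \cite{DMYZ,LL}. Theorem \ref{th:main} needs no geometric condition in the interior, because the continuity of $w$ supplies the additive families.
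\end{remark}

\section{Applications to Mixed Discretizations}

\subsection{The Stokes equations}
Let $(u,p)\in H_0^1(\Omega)^d\times L_0^2(\Omega)$ solve $-\Delta u+\nabla p=f$ and $\dv u=0$, where $L_0^2$ denotes the functions of mean zero. Define
\[
a_h(v,\tau)=(\nabla v,\nabla\tau)-(\partial_nv,\tau)_{\partial\Omega}-(v,\partial_n\tau)_{\partial\Omega}+\eta\,(h_{\mathcal T}^{-1}v,\tau)_{\partial\Omega}.
\]
Under (A), this is Nitsche's treatment of the tangential boundary condition. As usual, $\eta$ is fixed and large enough that $a_h(\tau,\tau)\simeq\|\tau\|_{1,h}^2$ on $X_h$. Under (B), the boundary terms vanish. The unstabilized equal-order method is: Find $(u_h,p_h)\in X_h\times(\Lh\cap L_0^2(\Omega))$ such that
\begin{equation}\label{stokes}
\begin{array}{rcll}
a_h(u_h,\tau)-(p_h,\dv\tau)&=&(f,\tau)&\Forall\tau\in X_h,\\
(w,\dv u_h)&=&0&\Forall w\in\Lh .
\end{array}
\end{equation}

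\begin{theorem}\label{th:stokes}
Assume \eqref{degree} and either {\rm(A)} or {\rm(B)}. Then \eqref{stokes} has a solution, $u_h$ is unique, and $p_h$ is unique up to $Z_h$. If $u\in H^{l+1}(\Omega)^d$ and $p\in H^l(\Omega)$ for an integer $1\le l\le k$, then
\[
\|u-u_h\|_{1,h}+\|p-\Pi p_h\|\lesssim h^l\big(\|u\|_{H^{l+1}}+\|p\|_{H^l}\big).
\]
\end{theorem}
\begin{proof}
Let $Q_h=\Pi\Lh\cap L_0^2(\Omega)$. The system \eqref{stokes} is the mixed method for $(u_h,\Pi p_h)$ in $X_h\times Q_h$. By \eqref{strong} and Brezzi's theorem \cite{BBF}, this method is uniquely solvable and uniformly stable. The exact solution satisfies \eqref{stokes}, because $\tau\cdot n=0$ on $\partial\Omega$.

Let $u_I\in V_h^d$ be the Scott--Zhang interpolant of $u$. Let $p_I$ be the one of degree $k-1$ of $p$, with its mean subtracted. Then $p_I=\Pi p_I\in Q_h$. The interpolation and trace estimates give
\[
\|u-u_I\|_{1,h}+\|h_{\mathcal T}^{1/2}\partial_n(u-u_I)\|_{\partial\Omega}+\|p-p_I\|\lesssim h^l\big(\|u\|_{H^{l+1}}+\|p\|_{H^l}\big).
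\]
The result follows by applying stability to $(u_h-u_I,\Pi p_h-p_I)$.
\end{proof}

\begin{remark}
Convergence after filtering the pressure is known for some unstable low order pairs on special meshes \cite{JP,Qin}. For $k\ge4$ in two dimensions and $k\ge6$ in three, $\Lh^d$ contains the velocity spaces of the divergence-free elements in \cite{FN,Neilan}. Accurate velocities could therefore be expected for those degrees, but this inclusion says nothing about $p_h$. The method of Dohrmann and Bochev \cite{DB} adds a penalty on $p_h-\Pi p_h$. In the setting of Theorem \ref{th:stokes}, no penalty is needed for the convergence of $u_h$ and $\Pi p_h$.
\end{remark}

\subsection{The projection type trial space}
We return to \eqref{spls}. On $V_h$, define the sparse form
\[
\tilde a(v,w)=\sum_T(\nabla\Pi v,\nabla\Pi w)_T+\sum_Fh_F^{-1}([\Pi v],[\Pi w])_F,
\]
where the second sum includes the boundary facets.

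\begin{theorem}\label{th:spls}
Assume \eqref{degree}, and let the mesh be quasi-uniform. Then
\begin{equation}\label{equiv}
\|w\|\lesssim\|R_h\nabla w\|\simeq\tilde a(w,w)^{1/2}\Forall w\in V_h .
\end{equation}
Consequently, $\tilde c_h\gtrsim h$, and \eqref{spls} has a unique solution. If $\sigma=\nabla u$ solves \eqref{poisson}, then
\begin{equation}\label{splserr}
\|\sigma-\sigma_h\|\lesssim\inf_{v\in V_h}\|\nabla(u-v)\|+\inf_{\tau\in\Lh^d}\|\sigma-\tau\|_{H(\dv)} .
\end{equation}
In particular, $\|\sigma-\sigma_h\|\lesssim h^k\|u\|_{H^{k+2}}$.
\end{theorem}
\begin{proof}
Let $q=\Pi w$. Since $w$ vanishes on $\partial\Omega$,
\[
\|R_h\nabla w\|=\sup_{\tau\in\Lh^d}\frac{(q,\dv\tau)}{\|\tau\|}.
\]
Elementwise integration by parts gives $\|R_h\nabla w\|^2\lesssim\tilde a(w,w)$. Conversely, \eqref{weak} in case (A) gives $h^{-1}N(q)\lesssim\|R_h\nabla w\|$, so only the boundary facets remain.

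For such a facet, let $b_F=\prod_{a\in F}\lambda_a$, let $n_F$ be the outer normal, and let $q_F$ be the mean of $q$ on $F$ with weight $b_F$. Put $\tau=h^{-1}\sum_Fq_Fb_Fn_F$ and $A^2=h^{d-2}\sum_Fq_F^2$. Then $\|\tau\|\lesssim A$ and
\[
A^2\simeq(q,\tau\cdot n)_{\partial\Omega}=(q,\dv\tau)+\sum_T(\nabla q,\tau)_T\lesssim\|R_h\nabla w\|\,A .
\]
Since $h^{-1}\|q-q_F\|_F^2\lesssim\|\nabla q\|_T^2$ for $F\subset T$, the equivalence in \eqref{equiv} follows.

Every piecewise polynomial $g$ satisfies the broken Friedrichs inequality
\begin{equation}\label{friedrichs}
\|g\|^2\lesssim\sum_T\|\nabla g\|_T^2+\sum_Fh_F^{-1}\|[g]\|_F^2 .
\end{equation}
To see this, write $g=\dv\psi$ with $\|\psi\|_{H^1}\lesssim\|g\|$ and integrate by parts. Thus $\|q\|^2\lesssim\tilde a(w,w)$. Now let $z=w-q$, and let $\zeta$ be the piecewise constant function with values $|T|^{-1/2}\|z\|_T$. By \eqref{trace} and the triangle inequality, $\|[\zeta]\|_F\le\|[z]\|_F=\|[q]\|_F$ on every facet. Applying \eqref{friedrichs} to $\zeta$ gives $\|z\|^2=\|\zeta\|^2\lesssim\tilde a(w,w)$. This proves \eqref{equiv}, and an inverse inequality gives $\tilde c_h\gtrsim h$.

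With $\sigma_h=R_h\nabla w_h$, problem \eqref{spls} is a positive definite system for $w_h\in V_h$. For $v\in V_h$, $\tau\in\Lh^d$ and $e=w_h-v$, we have
\[
\|R_h\nabla e\|^2=(\sigma-R_h\nabla v,\nabla e)=-(\dv(\sigma-\tau),e)+(\tau-\nabla v,R_h\nabla e).
\]
By \eqref{equiv}, $\|R_h\nabla e\|\lesssim\|\dv(\sigma-\tau)\|+\|\tau-\nabla v\|$. Together with $\|\sigma-R_h\nabla v\|\le\|\sigma-\tau\|+\|\tau-\nabla v\|$, this gives \eqref{splserr}.
\end{proof}

The next result shows that the bound for $\tilde c_h$ is sharp. It also shows that superconvergence, which motivates this trial space in \cite{BJ}, does not hold in general for even degrees.

\begin{prop}\label{prop:sharp}
Let $k\ge2$, and consider any quasi-uniform family of meshes with $h\to0$. For small $h$, we have $\tilde c_h\lesssim h$. If $k$ is even, there is a function $u\in C_c^\infty(\Omega)$ such that, for small $h$, every $\sigma_h\in\Lh^d$ satisfying \eqref{spls} with $f=-\Delta u$ has $\|\nabla u-\sigma_h\|\gtrsim h^k$.
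\end{prop}
\begin{proof}
Fix a nonzero $\phi\in C_c^\infty(\Omega)$ with $\phi\ge0$. Let $w\in V_h$ be the nodal interpolant of $\phi z_*$, with $z_*$ from \eqref{zstar}. On each cell, $w=\phi(x_T)z_*+O(h)$ uniformly. Hence $\|\Pi w\|\lesssim h$ and $\|w-\Pi w\|\gtrsim1$. It follows that $\|R_h\nabla w\|\lesssim1$ and $\|\nabla w\|\gtrsim h^{-1}$, which proves the first claim.

Choose $u$ with $f=x_1^k$ near the support of $\phi$, and let $\tau\in\Lh^d$ interpolate $\nabla u$. Then $\|\nabla u-\tau\|\lesssim h^{k+1}$, and $f+\dv\tau=O(h^k)$ uniformly. Since $(\dv\tau,z_*)_T=0$,
\[
(\sigma_h-\tau,R_h\nabla w)=(f+\dv\tau,w)=\sum_T\phi(x_T)\,(f,z_*)_T+O(h^{k+1}).
\]
For the cells that contribute, \eqref{zstar} gives $(f,z_*)_T=k!\,|T|\sum_{a\in T}(a-x_T)_1^k\gtrsim|T|h^k$, because $k$ is even. Thus $\|\sigma_h-\tau\|\gtrsim h^k$.
\end{proof}

\begin{remark}
The solution of \eqref{spls} does not depend on the inner product on $V_h$, but the rate of the Uzawa conjugate gradient algorithm in \cite{BJ} does. The extreme eigenvalues of its Schur complement are the extreme values of $\|R_h\nabla w\|^2$ on the unit sphere of $V_h$. In the setting of Theorem \ref{th:spls}, the condition number is therefore of exact order $h^{-2}$ for the $H_0^1$ inner product, and for every uniformly equivalent preconditioner. By \eqref{equiv}, it is bounded independently of $h$ for $\tilde a(\cdot,\cdot)$.
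\end{remark}

\subsection{Linear elements}
For $k=1$, stability depends on the mesh. Cut a square by its diagonals into triangles $K_1,\dots,K_4$, numbered cyclically, and split each $K_i$ at its barycenter $b_i$. Let $w=\sum_i(-1)^i\lambda_{b_i}$. For $\tau\in\Lh^2$, let $\tau_0$ be its linear interpolant on the $K_i$. Then
\[
(w,\dv\tau)=\tfrac13|K_1|\sum_i(-1)^i\dv\tau_0|_{K_i}=0
\]
by the singular vertex relation \cite{SV}. Since $\Pi w\ne0$, Theorem \ref{th:main} fails for $k=1$.

Next, suppose that the vertices can be colored with $d+1$ colors so that each cell carries all of them, as on the three-direction mesh. Nodal values that depend only on the color and add up to zero define an element of $Z_h$. The proof of Proposition \ref{prop:sharp} then gives $\tilde c_h\lesssim h$. Thus the uniform bound stated for $k=1$ in Lemma 3.2 of the preprint \cite{BJnc} needs an additional assumption on the mesh. The following construction provides one.

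\begin{prop}\label{prop:linear}
Let $k=1$ and $d\ge2$. Split each cell $K$ of a shape regular mesh at its barycenter into $K_0,\dots,K_d$, and then split $K_1,\dots,K_d$ at their barycenters. On the resulting mesh, $\tilde c_h\gtrsim1$, and
\[
\|w\|\lesssim\sup_{\tau\in V_h^d}\frac{(w,\dv\tau)}{\|\nabla\tau\|}\Forall w\in\Lh\cap L_0^2(\Omega).
\]
\end{prop}
\begin{proof}
Let $\phi_1,\dots,\phi_d$ be the hat functions at the barycenters of $K_1,\dots,K_d$. Let $\psi$ be the hat function at the barycenter of $K$ for the first split. Suppose that $\int_K\phi_i\nabla w=0$ for all $i$, and that $\int_K\psi\nabla w=0$. Write $w=w_0+\sum_it_i\phi_i$, with $w_0$ linear on each $K_i$. The first conditions give $\nabla w_0=0$ on $K_1,\dots,K_d$. These cells contain all vertices of the first split, so $w_0$ is constant. The last condition now reads $\sum_it_i(\int\phi_i)\nabla\psi|_{K_i}=0$. The normals to $d$ facets of $K$ are independent, so all $t_i$ vanish.

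By affine equivalence, for every $w\in\Lh$ there is therefore a field $\tau_K\in V_h^d$, supported in $K$, with $(\nabla w,\tau_K)=\|\nabla w\|_K^2$ and $\|\tau_K\|\lesssim\|\nabla w\|_K$. Testing with $\sum_K\tau_K$ gives $\tilde c_h\gtrsim1$. Testing with $-\sum_Kh_K^2\tau_K$ gives \eqref{weak} with $w$ in place of $\Pi w$ and $X_h=V_h^d$. The last step in the proof of Theorem \ref{th:main} then applies with $q=w$.
\end{proof}

Related mesh dependent results, for pairs in which one velocity component is enriched, appear in \cite{GR}.

\section{Conclusion}
For the degrees \eqref{degree}, and with either boundary treatment (A) or (B), the equal-order pair is uniformly stable modulo the elementwise orthogonal polynomials of degree $k$. Its spurious modes are determined by the combinatorics of the mesh, and their number is bounded independently of $h$. They do not affect the Stokes velocity, and an elementwise projection gives a pressure of optimal order. For the projection type trial space on quasi-uniform meshes, the same theorem yields convergence of order $k$ and identifies the test norm in which the Uzawa iteration converges uniformly.

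The proof uses thick indices, and so it does not reach $k\le d$. Quadratic elements, cubic elements in three dimensions, and the degrees $2\le k<2d$ for $d\ge4$ remain open. So does the construction of a multilevel preconditioner for $\tilde a(\cdot,\cdot)$.

\end{document}
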